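\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\normmm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Variational Representations for Symmetric Norms\\ without Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Shi's variational representations of
$\normmm{(B^{q/2}K^*A^pKB^{q/2})^s}$, for positive definite matrices $A,B$, $s>0$ and every
symmetric norm. The extrema are attained when $K$ is invertible, and need not be attained
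otherwise. The underlying H\"older inequality is proved, for all positive exponents, by
splitting the factors into square roots, making them all triangular, and comparing diagonal
entries. No majorization, antisymmetric tensor powers or gauge functions are needed.
\end{abstract}

\section{Introduction}

Write $\mathcal{M}_n$ for the complex $n\times n$ matrices, $\mathcal{P}_n$ for the positive
definite ones, and $|M|=(M^*M)^{1/2}$. A norm $\normmm{\cdot}$ on $\mathcal{M}_n$ is
\emph{symmetric} if $\normmm{UMV}=\normmm{M}$ for all unitaries $U,V$. The Petz and the
sandwiched R\'enyi relative entropies are the cases $z=1$ and $z=\alpha$ of the family
\[
D_{\alpha,z}(A\|B)=\frac{1}{\alpha-1}\log\tr
\left(B^{\frac{1-\alpha}{2z}}A^{\frac{\alpha}{z}}B^{\frac{1-\alpha}{2z}}\right)^z
\]
studied by Audenaert and Datta \cite{AD15}. Whether $D_{\alpha,z}$ decreases under quantum
channels is decided by the joint convexity or concavity of
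\[
\Psi_{p,q,s}(A,B)=\tr\left(B^{\frac q2}K^*A^pKB^{\frac q2}\right)^s,
\qquad A,B\in\mathcal{P}_n,\quad K\in\mathcal{M}_n .
\]
The study of this question goes back to Lieb \cite{Lieb73}, Epstein \cite{Eps73} and Ando
\cite{Ando79}. Carlen and Lieb \cite{CL08} brought variational formulas into the subject,
Frank and Lieb \cite{FL13} applied them to the sandwiched entropy, and Zhang \cite{Z20} used
them to settle the last open range of $(p,q,s)$. The survey \cite{CFL18} covers the earlier
history.

Shi \cite[Theorems 3.1 and 3.2]{Shi19} obtained such formulas for
\[
\tilde\Psi_{p,q,s}(A,B)=\normmm{\left(B^{\frac q2}K^*A^pKB^{\frac q2}\right)^s}
\]
and an arbitrary symmetric norm, and identified the optimizers as weighted geometric means
$X\sharp_\theta Y=X^{1/2}(X^{-1/2}YX^{-1/2})^\theta X^{1/2}$. That proof quotes the H\"older
inequality for symmetric norms and derives a reverse inequality from the Gelfand--Naimark
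theorem. The shortest route we know in the literature needs only the forward inequality. It is
taken by Zhang \cite[Theorem 3.3]{Z20} for the trace, and for all symmetric norms by Chayes
\cite[Section 3]{Cha21}, who credits correspondence with Bourin.

On either route the real work lies in the H\"older inequality with arbitrary positive
exponents \cite[(IV.43)]{Bha97}. Its usual proof (see \cite[Chapters II--IV]{Bha97} and
\cite[Section 3.3]{Ite20}) combines several theorems: Horn's log-majorization, commonly
obtained from antisymmetric tensor powers; the passage from log-majorization to weak
majorization; the description of symmetric norms by gauge functions; the monotonicity of gauge
functions under weak majorization; and H\"older's inequality for gauge functions. There is a
very short proof by Baumgartner \cite{Bau11}, but it concerns $|\tr A^*B|$ and conjugate
exponents, which is not enough here.

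In this paper we replace that chain of theorems by one computation with diagonal entries. For
triangular factors and exponents at least $2$, the H\"older inequality follows from the scalar
arithmetic--geometric mean and Jensen inequalities. Splitting a factor into two square roots
doubles its exponent and changes neither side of the inequality, so the restriction on the
exponents costs nothing. The only matrix tools are the spectral, singular value (or polar) and
QR decompositions.

The individual devices are standard. In particular, triangularizing all factors of a product
by a chain of unitaries is familiar in numerical linear algebra \cite{BGV92,DV92}. Our
contribution is to combine this with the splitting into roots, an argument we have not found in
the literature. The passage from the H\"older inequality to the variational formulas uses
Zhang's rearrangement and Shi's optimizer. We carry it out once, with a free parameter that
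covers both of Shi's theorems. One correction is necessary: \cite{Shi19} writes $\min$ and
$\max$ for all $K$, but for singular $K$ these must be read as $\inf$ and $\sup$
(Remark~\ref{rem:singular}).

Section 2 proves the H\"older inequality and Section 3 proves the variational representations.
These two sections are the whole proof. Section 4 recalls how the known convexity and concavity
theorems follow when the representations are combined with quoted one-variable results.

\section{H\"older Inequality by Triangularization}

Fix a symmetric norm, and for $r>0$ put
\[
\normmm{M}_r=\normmm{\,|M|^r}^{1/r}.
\]
This quantity is continuous and positively homogeneous in $M$. It is unchanged when $M$ is
multiplied by a unitary on either side, and hence also when $M$ is replaced by $M^*$. The
triangle inequality enters through the following standard observation.

\begin{lemma}\label{lem:diag}
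If $H\ge0$ and $D$ is diagonal with $0\le D_{ii}\le H_{ii}$ for all $i$, then
$\normmm{D}\le\normmm{H}$.
\end{lemma}

\begin{proof}
Let $E,E'$ range over the $2^n$ matrices $\diag(\pm1,\dots,\pm1)$. The diagonal part $H_0$ of
$H$ is the average of the matrices $EHE$. Also $D=LH_0$, where $L$ is diagonal with entries in
$[0,1]$ and is therefore a convex combination of the $E'$. So $D$ is a convex combination of
the matrices $E'EHE$, each of which has norm $\normmm{H}$.
\end{proof}

We shall apply the next theorem only to two factors, but its proof depends on allowing any
number of them.

\begin{theorem}\label{thm:holder}
Let $M_1,\dots,M_m\in\mathcal{M}_n$, and let $r,r_1,\dots,r_m>0$ satisfy
$\frac1r=\sum_j\frac1{r_j}$. Then
\begin{equation}\label{eq:holder}
\normmm{M_1\cdots M_m}_r\le\normmm{M_1}_{r_1}\cdots\normmm{M_m}_{r_m}.
\end{equation}
\end{theorem}

\begin{proof}
By continuity we may take all $M_j$ invertible.

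\emph{Splitting.} Replace a factor $M_j$, with polar decomposition $U|M_j|$, by the two factors
$U|M_j|^{1/2}$ and $|M_j|^{1/2}$, and give each the exponent $2r_j$. Since
$\normmm{\,|M_j|^{1/2}}_{2r_j}^2=\normmm{M_j}_{r_j}$, this changes neither $r$ nor either side
of \eqref{eq:holder}. After finitely many such steps all $r_j\ge2$. By homogeneity we may then
assume that $\normmm{M_j}_{r_j}=1$ for all $j$.

\emph{Triangularizing.} Take a singular value decomposition $M_1\cdots M_m=U_0DU_m^*$. For
$j=m,\dots,2$ in turn, take a QR decomposition $M_jU_j=U_{j-1}R_j$, with $U_{j-1}$ unitary and
$R_j$ upper triangular. Put $R_1=U_0^*M_1U_1$. Then
\[
R_1\cdots R_m=D,\qquad \normmm{\,|R_j|^{r_j}}=1\quad(1\le j\le m),
\]
and $R_1=D(R_2\cdots R_m)^{-1}$ is upper triangular as well. Hence $D_{ii}=\prod_j(R_j)_{ii}$.

\emph{Comparing diagonals.} For any matrix $R$ and any $t\ge2$,
\[
|R_{ii}|^t\le\big((R^*R)_{ii}\big)^{t/2}\le\big(|R|^t\big)_{ii}.
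\]
The second step is Jensen's inequality
$(\sum_kw_k\lambda_k)^{t/2}\le\sum_kw_k\lambda_k^{t/2}$, where $R^*R=V\diag(\lambda_k)V^*$
with $V$ unitary and $w_k=|V_{ik}|^2$. The arithmetic--geometric mean inequality with weights
$r/r_j$ now gives
\[
D_{ii}^{\,r}=\prod_j|(R_j)_{ii}|^r\le\sum_j\frac r{r_j}\,|(R_j)_{ii}|^{r_j}
\le\Big(\sum_j\frac r{r_j}\,|R_j|^{r_j}\Big)_{ii}.
\]
By Lemma~\ref{lem:diag}, $\normmm{D^r}\le\sum_j\frac r{r_j}\normmm{\,|R_j|^{r_j}}=1$, which is
\eqref{eq:holder}.
\end{proof}

\section{Variational representations of the norm functionals}

\begin{theorem}\label{thm:main}
Let $\normmm{\cdot}$ be a symmetric norm, $A,B\in\mathcal{P}_n$, $K\in\mathcal{M}_n$,
$p,q\in\mathbb{R}$ and $s>0$. For $\theta<1$, $\theta\ne0$, and $Z\in\mathcal{P}_n$, put
\[
f(Z)=\normmm{\big(Z^{-\frac12}K^*A^pKZ^{-\frac12}\big)^{\frac{s}{1-\theta}}},\qquad
g(Z)=\normmm{\big(Z^{\frac12}B^qZ^{\frac12}\big)^{\frac s\theta}}.
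\]
$(i)$ If $0<\theta<1$, then
\[
\tilde\Psi_{p,q,s}(A,B)=\inf_{Z>0}f(Z)^{1-\theta}g(Z)^\theta
=\inf_{Z>0}\big\{(1-\theta)f(Z)+\theta g(Z)\big\}.
\]
$(ii)$ If $\theta<0$, then
\[
\tilde\Psi_{p,q,s}(A,B)=\sup_{Z>0}f(Z)^{1-\theta}g(Z)^\theta
=\sup_{Z>0}\big\{(1-\theta)f(Z)+\theta g(Z)\big\}.
\]
If $K$ is invertible, each of these extrema is attained at $Z=B^{-q}\sharp_\theta(K^*A^pK)$.
\end{theorem}

\begin{proof}
Let $C=B^{q/2}K^*A^pKB^{q/2}$ and $h=\normmm{C^s}=\tilde\Psi_{p,q,s}(A,B)$. Given $Z$, set
\[
S=A^{\frac p2}KZ^{-\frac12},\qquad T=Z^{\frac12}B^{\frac q2},\qquad
a=\frac{2s}{1-\theta},\qquad b=\frac{2s}{|\theta|}.
\]
Then $|ST|^2=C$ and $Z^{1/2}B^qZ^{1/2}=|T^*|^2=|T^{-1}|^{-2}$, so that
\[
h=\normmm{ST}_{2s}^{2s},\qquad f^{1-\theta}=\normmm{S}_a^{2s},\qquad
g^{|\theta|}=\begin{cases}\normmm{T}_b^{2s},&\theta>0,\\[0.5ex]
\normmm{T^{-1}}_b^{2s},&\theta<0.\end{cases}
\]
If $0<\theta<1$, then $\frac1{2s}=\frac1a+\frac1b$, and we apply Theorem~\ref{thm:holder} to
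$S\cdot T$. If $\theta<0$, then $\frac1a=\frac1{2s}+\frac1b$, and we apply it to
$S=(ST)\cdot T^{-1}$. This gives the first inequality in each line of
\begin{equation}\label{eq:chain}
\begin{aligned}
h&\le f^{1-\theta}g^\theta\le(1-\theta)f+\theta g &&(0<\theta<1),\\
h&\ge f^{1-\theta}g^\theta\ge(1-\theta)f+\theta g &&(\theta<0).
\end{aligned}
\end{equation}
The second is Bernoulli's inequality between $x^{1-\theta}$ and $(1-\theta)x+\theta$ at
$x=f/g$; note that $g>0$.

It remains to make the last member of \eqref{eq:chain} approach $h$. For $\varepsilon>0$ take
$W=(C+\varepsilon I)^\theta$ and $Z=B^{-q/2}WB^{-q/2}$. Then $TT^*$ is similar to $T^*T=W$.
Also $S^*S$ is similar to $K^*A^pKZ^{-1}$, and hence to the positive semidefinite matrix
$CW^{-1}$. Therefore
\[
f(Z)=\normmm{\big(C(C+\varepsilon I)^{-\theta}\big)^{\frac s{1-\theta}}},\qquad
g(Z)=\normmm{(C+\varepsilon I)^s}.
\]
Both tend to $h$ as $\varepsilon\to0$, because $c(c+\varepsilon)^{-\theta}\to c^{1-\theta}$ for
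every $c\ge0$. This proves $(i)$ and $(ii)$. If $K$ is invertible we may take $\varepsilon=0$,
which gives $f(Z)=g(Z)=h$ at $Z=B^{-q/2}C^\theta B^{-q/2}=B^{-q}\sharp_\theta(K^*A^pK)$.
\end{proof}

Theorems 3.1 and 3.2 of \cite{Shi19} are the following two choices of $\theta$.

\begin{corollary}\label{cor:shi}
Let $A,B\in\mathcal{P}_n$, $K\in\mathcal{M}_n$ and $s>0$.
\begin{enumerate}
\item[(a)] Take $\theta=\frac q{p+q}$, so that the weights are $\frac p{p+q},\frac q{p+q}$ and
the exponents in $f,g$ are $\frac{s(p+q)}p,\frac{s(p+q)}q$. The two infimum formulas hold if
$p,q>0$ or $p,q<0$. The two supremum formulas hold if $q<0<p+q$ or $p+q<0<q$.
\item[(b)] Take $\theta=sq$, so that the weights are $1-sq,\,sq$ and the exponents in $f,g$ are
$\frac s{1-sq},\frac1q$. For every real $p$, the two infimum formulas hold if $0<q<1/s$, and
the two supremum formulas hold if $q<0$.
\end{enumerate}
For invertible $K$ the infima are minima and the suprema are maxima.
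\end{corollary}

\begin{proof}
In each part the first condition gives $0<\theta<1$ and the second gives $\theta<0$.
\end{proof}

The trace norm yields the corresponding formulas for $\Psi_{p,q,s}$.

\begin{remark}\label{rem:singular}
Attainment can fail for singular $K$. Take the trace norm on $\mathcal{M}_2$, $A=B=I$ and
$K=\diag(1,0)$, so that $h=1$. For $(p,q,s)=(1,1,\frac12)$, both choices in
Corollary~\ref{cor:shi} give $\theta=\frac12$, and for every $Z>0$
\[
f(Z)g(Z)=(Z^{-1})_{11}\tr Z>(Z^{-1})_{11}Z_{11}\ge1 .
\]
For $(p,q,s)=(1,-\frac12,2)$, both give $\theta=-1$, and for every $Z>0$
\[
f(Z)^2g(Z)^{-1}=\big((Z^{-1})_{11}\big)^2\big/\tr Z^{-2}<1 .
\]
So the product formulas have no optimizer, and by \eqref{eq:chain} neither do the sum formulas.
\end{remark}

\section{Convexity and concavity via the variational formulas}

We close with the intended application. The deduction is that of Zhang \cite{Z20} and Shi
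\cite[Section 4]{Shi19}, and we claim no novelty for it. A \emph{symmetric anti-norm}
$\normmm{\cdot}_!$ is a continuous, non-negative, positively homogeneous and superadditive
function on the positive semidefinite matrices that is invariant under unitary conjugation. The
trace is an example. We quote the following one-variable results of Epstein, Carlen--Lieb and
Hiai \cite{Eps73,CL08,Hia13}; see also \cite[Proposition 5]{CFL18}.

\begin{theorem}\label{thm:one}
Let $K\in\mathcal{M}_n$ and $t>0$.
\begin{enumerate}
\item[(i)] If $0\le p\le1$ and $tp\le1$, then $A\mapsto\normmm{(K^*A^pK)^t}_!$ is concave on
$\mathcal{P}_n$ for every symmetric anti-norm.
\item[(ii)] If $-1\le p\le0$, or if $1\le p\le2$ and $tp\ge1$, then $A\mapsto\tr(K^*A^pK)^t$ is
convex on $\mathcal{P}_n$.
\end{enumerate}
\end{theorem}

\begin{theorem}
Let $K\in\mathcal{M}_n$ and $s>0$.
\begin{enumerate}
\item[(i)] If $0\le p,q\le1$ and $s(p+q)\le1$, then $\Psi_{p,q,s}$ is jointly concave. So is
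$(A,B)\mapsto\normmm{(B^{q/2}K^*A^pKB^{q/2})^s}_!$ for every symmetric anti-norm that
satisfies the H\"older inequality \eqref{eq:holder} with $m=2$.
\item[(ii)] Let $-1\le q\le0$. If $-1\le p\le0$, or if $1\le p\le2$ and $s(p+q)\ge1$, then
$\Psi_{p,q,s}$ is jointly convex.
\end{enumerate}
\end{theorem}

\begin{proof}
For $q=0$ this is Theorem~\ref{thm:one}. The same holds for $p=0$, since
$B^{q/2}K^*KB^{q/2}$ and $KB^qK^*$ have the same eigenvalues. Otherwise take $\theta=sq$ and
$t=s/(1-sq)$. Then $\theta<1$, and $tp-1$ has the sign of $s(p+q)-1$.

In case $(i)$ we have $0<\theta<1$. The proof of Theorem~\ref{thm:main} uses only
\eqref{eq:holder} with $m=2$, continuity and invariance under unitary conjugation, so it
applies to the anti-norms in question as well as to the trace. For fixed $Z$,
Theorem~\ref{thm:one}$(i)$ shows that $f$ is concave in $A$ and $g$ is concave in $B$. The
infimum of $(1-\theta)f+\theta g$ over $Z$ is therefore jointly concave.

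In case $(ii)$ we have $\theta<0$. For fixed $Z$, $f$ is convex in $A$ by
Theorem~\ref{thm:one}$(ii)$, and $g=\tr(Z^{-1/2}B^{-q}Z^{-1/2})^{-1/q}$ is concave in $B$ by
Theorem~\ref{thm:one}$(i)$. The supremum of $(1-\theta)f+\theta g$ over $Z$ is therefore
jointly convex.
\end{proof}

\begin{remark}
Huang proved concavity theorems of type $(i)$ by complex interpolation \cite{Hua19a}, and
later removed the H\"older assumption from them \cite{Hua19b}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ando79} T. Ando, Concavity of certain maps on positive definite matrices and
applications to Hadamard products, \emph{Linear Algebra Appl.} 26 (1979), 203--241.

\bibitem{AD15} K. M. R. Audenaert and N. Datta, $\alpha$-$z$-R\'enyi relative entropies,
\emph{J. Math. Phys.} 56 (2015), 022202.

\bibitem{Bau11} B. Baumgartner, An inequality for the trace of matrix products, using absolute
values, arXiv:1106.6189.

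\bibitem{Bha97} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{BGV92} A. W. Bojanczyk, G. H. Golub and P. Van Dooren, Periodic Schur decomposition:
algorithms and applications, \emph{Proc. SPIE} 1770 (1992).

\bibitem{CFL18} E. A. Carlen, R. L. Frank and E. H. Lieb, Inequalities for quantum divergences
and the Audenaert--Datta conjecture, \emph{J. Phys. A} 51 (2018), 483001.

\bibitem{CL08} E. A. Carlen and E. H. Lieb, A Minkowski type trace inequality and strong
subadditivity of quantum entropy II: convexity and concavity, \emph{Lett. Math. Phys.} 83
(2008), 107--126.

\bibitem{Cha21} V. M. Chayes, Reverse H\"older, Minkowski, and Hanner inequalities for
matrices, arXiv:2103.09915.

\bibitem{DV92} B. De Moor and P. Van Dooren, Generalizations of the singular value and QR
decompositions, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 993--1014.

\bibitem{Eps73} H. Epstein, Remarks on two theorems of E. Lieb, \emph{Comm. Math. Phys.} 31
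(1973), 317--325.

\bibitem{FL13} R. L. Frank and E. H. Lieb, Monotonicity of a relative R\'enyi entropy,
\emph{J. Math. Phys.} 54 (2013), 122201.

\bibitem{Hia13} F. Hiai, Concavity of certain matrix trace and norm functions,
\emph{Linear Algebra Appl.} 439 (2013), 1568--1589.

\bibitem{Hua19a} D. Huang, Improvement on a generalized Lieb's concavity theorem,
arXiv:1905.02194.

\bibitem{Hua19b} D. Huang, Generality of Lieb's concavity theorem, arXiv:1906.00002.

\bibitem{Ite20} R. Iten, Relations between different quantum R\'enyi divergences,
arXiv:2012.08327.

\bibitem{Lieb73} E. H. Lieb, Convex trace functions and the Wigner--Yanase--Dyson conjecture,
\emph{Adv. Math.} 11 (1973), 267--288.

\bibitem{Shi19} G. Shi, Variational representations related to quantum R\'enyi relative
entropies, arXiv:1911.04222.

\bibitem{Z20} H. Zhang, From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb
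conjecture, \emph{Adv. Math.} 365 (2020), 107053.

\end{thebibliography}
\end{document}
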